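# Divergences, Couplings and Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variational divergence of two distributions is both an $f$-divergence and an optimal transport cost. We determine all $f$-divergences of $k$ distributions that are multimarginal transport costs. They come from fractional packing problems whose sets have the Helly property and a perfect intersection graph, and every perfect graph occurs. Equivalently, we find all multiclass losses and priors for which the coupling lower bound on the Bayes risk is always attained. Up to scale only one such divergence is symmetric, and for $k\ge3$ it is not the divergence of the 0-1 loss. We also determine, for every divergence, how much dummy mass must be added to the marginals to make it a transport cost. For the 0-1 loss the total mass must grow by a factor $(1-o(1))\sqrt k$.

**Keywords:** $f$-divergence, Bayes risk, coupling, multimarginal optimal transport, perfect graph, normal hypergraph.

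## 1. Introduction

Probability distributions are commonly compared in two ways. One can compare their densities point by point, which leads to $f$-divergences. Or one can realise them on a common probability space and compare the outcomes, which leads to optimal transport. Divergences measure how hard a decision problem is, while transport costs can be bounded by exhibiting a single coupling. The variational divergence is of both kinds:
$$\tfrac12\int|dP_1-dP_2|=\min_{X_1\sim P_1,\ X_2\sim P_2}\Pr(X_1\ne X_2).$$
This identity is the reason that coupling arguments can give the exact Bayes error for two equally likely classes.

Both notions extend to $k$ distributions. Transport becomes multimarginal transport (Pass, 2015). The $f$-divergence becomes the $f$-dissimilarity of Györfi and Nemetz (1978). García-García and Williamson (2012) identified the latter with the statistical information of a multiclass problem and showed that it retains the basic properties of the binary divergence; see also Duchi et al. (2018). Couplings are not part of that theory, so we ask: *which $f$-divergences of $k$ distributions are optimal transport costs?*

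For two distributions the variational divergence is known to be exceptional. Up to scale it is the only $f$-divergence that is a metric (Khosravifard et al., 2007), and the only nontrivial one that is an integral probability metric (Sriperumbudur et al., 2009). For more distributions, individual cases have been studied. The divergence $1-\int\min_i dP_i$ is the least probability that the $X_i$ are not all equal (Thorisson, 2000). The pairwise variational divergences cannot in general be attained by one coupling, although they can be within a factor of two (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Makur and Singh (2024) gave a coupling formula for $\int\max_i dP_i$ under a condition on the distributions. García Trillos et al. (2023) expressed the multiclass 0-1 risk, including its adversarial version, as a transport problem after adjoining a dummy point. For the log loss, the gap between divergence and transport cost is the excess functional information of Li and El Gamal (2018). We know of no earlier classification for any $k\ge3$.

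We give one for all $k$, with no smoothness assumption on the divergence and no metric assumption on the cost. The main tool is the polyhedral theory of perfect graphs (Lovász, 1972; Fulkerson, 1972; Chvátal, 1975). That theory has played a similar role for cores of partitioning games (Kaneko and Wooders, 1982; Le Breton et al., 1992) and for inference in graphical models (Jebara, 2009).

We define divergences and couplings in §2 and packing problems in §3. The classification is Theorem 4 in §4. In §5 we derive its consequences, among them that a family of subsets of the classes can always be maximally coupled at once exactly when they are subtrees of one tree. We also quantify there how far the other divergences are from being transport costs. Examples (§6) and conclusions (§7) follow, and Appendix A contains the remaining proofs.

The *main idea* is to read a hypergraph off the corners of the Bayes risk. In suitable experiments, a coupling that attains the divergence cannot split the set of classes belonging to a corner. It must therefore round a fractional packing of these sets to a random integral one without loss.

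Throughout, $k\ge2$ and $[k]=\{1,\dots,k\}$. Vectors are bold, a prime denotes transposition, and $\circ$ is the element-wise product. The indicator vector of $B\subseteq[k]$ is $\mathbf 1_B$, with $\mathbf 1=\mathbf 1_{[k]}$ and $\mathbf e_i=\mathbf 1_{\{i\}}$. The probability simplex is $\Delta^k$.

## 2. Experiments and Couplings

An *experiment* is a vector $\mathbf P=(P_1,\dots,P_k)$ of distributions on a standard Borel space $\Omega$. We write $\mathbf p$ for its vector of densities with respect to a dominating measure $\mu$, which is counting measure when $\Omega$ is finite.

A *generator* is a lower semicontinuous, convex, positively homogeneous function $\Phi\colon\mathbb R^k_+\to(-\infty,\infty]$ that is finite on $(0,\infty)^k$ and has $\Phi(\mathbf 0)=\Phi(\mathbf 1)=0$. Its *divergence* is
$$\mathbb I_\Phi(\mathbf P):=\int\Phi(\mathbf p)\,d\mu\in[0,\infty].$$
The form $\mathbb E_{P_k}\phi(d\mathbf P/dP_k)$ corresponds to $\Phi(\mathbf t)=t_k\phi(\mathbf t/t_k)$, extended from the open orthant by closure. The homogeneous form needs no absolute continuity.

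Let $\boldsymbol\pi$ be a prior with positive entries and let $\underline L$ be a point-wise Bayes risk, by which we mean a continuous concave function on $\Delta^k$. The Bayes risk of the experiment is $\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=\int\boldsymbol\pi'\mathbf p\,\underline L(\boldsymbol\pi\circ\mathbf p/\boldsymbol\pi'\mathbf p)\,d\mu$. In homogeneous form, the bridge of García-García and Williamson (2012, Theorem 3) says that
$$\Phi(\mathbf t)=\boldsymbol\pi'\mathbf t\left(\underline L(\boldsymbol\pi)-\underline L\Big(\frac{\boldsymbol\pi\circ\mathbf t}{\boldsymbol\pi'\mathbf t}\Big)\right)\quad\text{gives}\quad\mathbb I_\Phi(\mathbf P)=\underline L(\boldsymbol\pi)-\underline{\mathbb L}(\boldsymbol\pi,\mathbf P).\tag{1}$$

A *coupling* of $\mathbf P$ is a random vector $X=(X_1,\dots,X_k)$ with $X_i\sim P_i$. A *cost* is a measurable function $c\colon\Omega^k\to(-\infty,\infty]$ that is bounded below. Let $\mathbb T_c(\mathbf P)$ be the infimum of $\mathbb E\,c(X)$ over couplings. On a finite space it is attained, by compactness. We call $\mathbb I_\Phi$ a *transport cost on $\Omega$* if, for some cost $c$, we have $\mathbb I_\Phi(\mathbf P)=\mathbb T_c(\mathbf P)$ for all experiments on $\Omega$.

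We shall also allow dummy mass. Adjoin a point $*\notin\Omega$ and, for $\rho\ge1$, let
$$P_i^\rho:=\rho^{-1}P_i+(1-\rho^{-1})\delta_*.$$
We call $\mathbb I_\Phi$ a *$\rho$-padded transport cost on $\Omega$* if, for some cost $c$ on $(\Omega\cup\{*\})^k$, we have $\mathbb I_\Phi(\mathbf P)=\rho\,\mathbb T_c(\mathbf P^\rho)$ for all experiments on $\Omega$.

A tuple $x$ has *blocks* $B_\omega(x):=\{i:x_i=\omega\}$ for $\omega\in\Omega$. The dummy point has no block. Put
$$c_\Phi(x):=\sum_{\omega\in\Omega}\Phi(\mathbf 1_{B_\omega(x)}),\qquad\mathbf v_B:=(\mathbf 1_B,\Phi(\mathbf 1_B)).$$

**Lemma 1** *Let $\Phi$ be a generator.*

*(a) If $\mathbb I_\Phi=\mathbb T_c$ on $\Omega$, then $c=c_\Phi$.*

*(b) Every coupling $X$ of $\mathbf P^\rho$ satisfies $\mathbb I_\Phi(\mathbf P)\le\rho\,\mathbb E\,c_\Phi(X)$.*

*(c) If $\Omega$ is finite, $\mathbb I_\Phi(\mathbf P)<\infty$ and equality holds in (b), then*
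$$\big(\mathbf p(\omega),\Phi(\mathbf p(\omega))\big)=\rho\,\mathbb E\,\mathbf v_{B_\omega(X)}\qquad\text{for all }\omega\in\Omega.\tag{2}$$

A coupling of $\mathbf P^\rho$ that gives equality in (b) is an *exact $\rho$-coupling* of $\mathbf P$. For $\rho=1$, the bridge turns (b) into the *coupling bound*
$$\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)\ \ge\ \mathbb E\sum_B\boldsymbol\pi(B)\,\underline L\big(\boldsymbol\pi(\cdot\mid B)\big),\tag{3}$$
where $B$ runs over the nonempty blocks of $X$. To interpret it, draw a label $Y\sim\boldsymbol\pi$ independently of $X$. The left side is the risk of a learner who sees $X_Y$. The right side is the risk of one who is also shown $X$, and so learns which block contains $Y$.

## 3. Packing Problems and Their Generators

A *hypergraph* $H$ is here a family of subsets of $[k]$, each with at least two elements. A *matching* is a subfamily of pairwise disjoint sets. The *fractional matchings* form the polytope
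$$Q(H):=\Big\{\boldsymbol\lambda\in\mathbb R_+^H:\ \sum_B\lambda_B\mathbf 1_B\le\mathbf 1\Big\}.$$
Let $\rho(H)$ be the least $\rho\ge1$ such that every $\boldsymbol\lambda\in Q(H)$ admits a random matching $M$ with $\Pr(B\in M)=\lambda_B/\rho$ for all $B$. Every larger $\rho$ then works too. Moreover $\rho(H)=1$ exactly when all vertices of $Q(H)$ are integral.

The *intersection graph* of $H$ has the sets of $H$ as vertices, adjacent when they meet. A graph is *perfect* if chromatic number equals clique number in each induced subgraph. The hypergraph has the *Helly property* if each pairwise intersecting subfamily has a common point. It is *normal* if it has the Helly property and a perfect intersection graph. Subfamilies of normal hypergraphs are normal.

**Theorem 2 (Lovász, 1972; Fulkerson, 1972; Chvátal, 1975)** *All vertices of $Q(H)$ are integral if and only if $H$ is normal.*

Given weights $w_B\ge0$, consider the packing problem with capacities $\mathbf t$:
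$$\nu(\mathbf t):=\max\Big\{\sum_{B\in H}w_B\lambda_B:\ \boldsymbol\lambda\ge0,\ \sum_{B\in H}\lambda_B\mathbf 1_B\le\mathbf t\Big\}.\tag{4}$$
The function $\nu$ is concave, homogeneous and piecewise linear. Hence
$$\Phi(\mathbf t)=\mathbf a'\mathbf t-\nu(\mathbf t)\tag{5}$$
is a generator whenever $\mathbf a'\mathbf 1=\nu(\mathbf 1)$. We call it a *packing generator*. Since $\nu(\mathbf e_i)=0$ we have $a_i=\Phi(\mathbf e_i)$, so $\Phi$ determines $\mathbf a$ and $\nu$.

It also determines a smallest hypergraph. Let $K_\Phi:=\{(\mathbf t,s):s\ge\Phi(\mathbf t)\}$ be the epigraph, a pointed convex cone. A set $B$ with $|B|\ge2$ is a *corner* of $\Phi$ if $\mathbf v_B$ spans an extreme ray of $K_\Phi$. Let $H_\Phi$ be the family of corners.

**Lemma 3** *A finite-valued generator is a packing generator if and only if $K_\Phi$ is generated by $(\mathbf 0,1)$ and the vectors $\mathbf v_B$, $B\subseteq[k]$. In that case it has a representation (5) with $H=H_\Phi$, and every representation has $H\supseteq H_\Phi$.*

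One decomposition of $\mathbf t$ will recur. For nonempty $B$, the *layer weight* $\lambda^\circ_B(\mathbf t)$ is the length of $\{s>0:\{i:t_i>s\}=B\}$. The sets of positive layer weight are nested, and
$$\mathbf t=\sum_B\lambda^\circ_B(\mathbf t)\mathbf 1_B,\qquad\min_{i\in S}t_i=\sum_{B\supseteq S}\lambda^\circ_B(\mathbf t),\qquad\max_it_i=\sum_B\lambda^\circ_B(\mathbf t).\tag{6}$$

## 4. Relating Divergences and Transport Costs

**Theorem 4** *For a generator $\Phi$ the following are equivalent.*

*(C1) $\mathbb I_\Phi$ is a transport cost on a set of $k$ points.*

*(C2) $\mathbb I_\Phi$ is a transport cost on every standard Borel space, and optimal couplings always exist.*

*(C3) $\Phi$ is a packing generator whose corners have the Helly property and a perfect intersection graph.*

By Lemma 3, (C3) holds as soon as $\Phi$ has some representation (5) with $H$ normal. The divergences that are transport costs are thus exactly
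$$\boxed{\ \mathbb I(\mathbf P)=\nu(\mathbf 1)-\int\nu(\mathbf p)\,d\mu,\qquad\nu\text{ given by (4) with }H\text{ normal}.\ }$$

We carry the parameter $\rho$ through the proof, for use in §5. The first step builds a coupling from a random matching.

**Lemma 5** *Let $\lambda_B\colon\Omega\to\mathbb R_+$, $B\in H$, be measurable with $\sum_B\lambda_B\mathbf 1_B\le\mathbf p$. Let $M$ be a random matching with $\Pr(B\in M)=\rho^{-1}\int\lambda_B\,d\mu$. Then $\mathbf P^\rho$ has a coupling, defined jointly with $M$, that is constant and different from $*$ on each $B\in M$. So does $\mathbf P$.*

**Proof** For each $B\in M$ draw one point with density proportional to $\lambda_B$, and assign it to all $X_i$ with $i\in B$. This contributes the measure $\rho^{-1}\sum_{B\ni i}\lambda_B\,\mu$ to the law of $X_i$. That measure lies below both $P_i^\rho$ and $P_i$, and its mass is the probability that $M$ covers $i$. When $i$ is not covered, draw $X_i$ from the normalised remainder of the required marginal. ∎

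**Proposition 6** *Let $\rho\ge1$.*

*(a) If $\Phi$ is a packing generator and $\rho\ge\rho(H_\Phi)$, then every experiment has an exact $\rho$-coupling.*

*(b) If every experiment on $k$ points with finite divergence has an exact $\rho$-coupling, then $\Phi$ is a packing generator and $\rho\ge\rho(H_\Phi)$.*

**Proof** (a) Represent $\Phi$ with $H=H_\Phi$, and let $\boldsymbol\lambda(\omega)$ solve (4) at $\mathbf t=\mathbf p(\omega)$. To make the choice measurable, order the finitely many bases of the linear programme and take the first that gives an optimal solution.

Each $p_i$ integrates to one, so $\int\boldsymbol\lambda\,d\mu\in Q(H)$. Hence the matching $M$ required by Lemma 5 exists. Let $X$ be the resulting coupling of $\mathbf P^\rho$. Each $B\in M$ lies in a block, and the members of $M$ inside a block $C$ form a feasible packing for $\nu(\mathbf 1_C)$. Therefore
$$\sum_{\omega\in\Omega}\nu(\mathbf 1_{B_\omega(X)})\ge\sum_{B\in M}w_B.\tag{7}$$
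The right side has mean $\rho^{-1}\int\nu(\mathbf p)\,d\mu$. Since $\Pr(X_i\ne*)=\rho^{-1}$, it follows that
$$\rho\,\mathbb E\,c_\Phi(X)\le\mathbf a'\mathbf 1-\int\nu(\mathbf p)\,d\mu=\mathbb I_\Phi(\mathbf P).$$
Lemma 1(b) gives equality.

(b) For $\mathbf t\in(0,1)^k$, the two-point experiment with $\mathbf p(1)=\mathbf t$ and $\mathbf p(2)=\mathbf 1-\mathbf t$ has finite divergence. By (2), $\mathbf t$ is a nonnegative combination of vectors $\mathbf 1_B$ with $\Phi(\mathbf 1_B)<\infty$. The cone generated by these finitely many vectors is closed, so it is all of $\mathbb R^k_+$. Each $\mathbf e_i$ must then be one of them. By sublinearity, $\Phi$ is finite everywhere.

The same argument now applies to every $\mathbf t\in[0,1]^k$, and (2) writes $(\mathbf t,\Phi(\mathbf t))$ as a nonnegative combination of the $\mathbf v_B$. By homogeneity and Lemma 3, $\Phi$ is a packing generator.

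Next let $\boldsymbol\lambda$ be a vertex of $Q(H_\Phi)$. Add slack variables $\lambda_{\{i\}}\ge0$ so that $\sum_B\lambda_B\mathbf 1_B=\mathbf 1$. The result is a basic feasible solution of $k$ equations, so at most $k$ of its entries are positive. For each positive entry create an outcome $\omega_B$, with
$$\mathbf p(\omega_B)=\lambda_B\mathbf 1_B.$$
This defines an experiment on at most $k$ points. For an exact $\rho$-coupling $X$, equation (2) reads
$$\lambda_B\mathbf v_B=\rho\sum_{C\subseteq[k]}\Pr\big(B_{\omega_B}(X)=C\big)\,\mathbf v_C.$$
If $B$ is a corner, every $\mathbf v_C$ that appears with positive probability is a multiple of $\mathbf v_B$. Thus the block of $\omega_B$ is either empty or equal to $B$, and it equals $B$ with probability $\lambda_B/\rho$.

Blocks are disjoint. The corners $B$ with $B_{\omega_B}(X)=B$ therefore form a random matching with marginals $\boldsymbol\lambda/\rho$. Mixing over vertices gives such a matching for every point of $Q(H_\Phi)$. ∎

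**Proof of Theorem 4** Take $\rho=1$. Under (C1) the cost is $c_\Phi$ by Lemma 1(a), so optimal couplings are exact. Proposition 6(b) and Theorem 2 give (C3). Theorem 2, Proposition 6(a) and Lemma 1(b) show that (C3) implies (C2). Finally, (C2) contains (C1). ∎

The bridge makes the criterion visible on the graph of the Bayes risk.

**Corollary 7** *The coupling bound (3) is attained for every experiment if and only if all of the following hold:*

1. *$\underline L$ is a minimum of finitely many linear functions;*
2. *every vertex of its hypograph lies over a conditioned prior $\boldsymbol\pi(\cdot\mid B)$;*
3. *the sets $B$ with $|B|\ge2$ that arise in this way form a normal hypergraph.*

**Proof** Define $\Phi$ by (1). The linear bijection $(\mathbf t,s)\mapsto(\boldsymbol\pi\circ\mathbf t,\ \underline L(\boldsymbol\pi)\boldsymbol\pi'\mathbf t-s)$ maps $K_\Phi$ onto the closed cone over the hypograph of $\underline L$. It sends $\mathbf v_B$ to $\boldsymbol\pi(B)$ times the point of the graph over $\boldsymbol\pi(\cdot\mid B)$. Now apply Lemma 3 and Theorem 4. ∎

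## 5. Consequences and Extensions

We first apply the classification to symmetric divergences and to maximal couplings. We then examine what changes on smaller spaces, after a change of scale, and with padding.

### 5.1. Symmetry

A divergence that measures joint similarity should not depend on the order of its arguments. This leaves one candidate.

**Theorem 8** *If $\mathbb I_\Phi$ satisfies (C1) and is invariant under permutations of $P_1,\dots,P_k$, then $\mathbb I_\Phi(\mathbf P)=w\,(1-\int\min_ip_i\,d\mu)$ for some $w\ge0$.*

**Proof** The number $\nu(\mathbf 1_B)=\sum_{i\in B}\Phi(\mathbf e_i)-\Phi(\mathbf 1_B)$ is a difference of divergences of two tuples of point masses. In the first all points are distinct, and in the second exactly those indexed by $B$ coincide. So it depends only on $|B|$. After the shear $(\mathbf t,s)\mapsto(\mathbf t,s-\mathbf a'\mathbf t)$, the generating set of $K_\Phi$ in Lemma 3 is therefore permutation invariant. Hence so is $H_\Phi$.

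If some corner had size $r$ with $2\le r<k$, then all $r$-subsets of an $(r+1)$-set would be corners. These meet pairwise and have no common point, contrary to (C3). Thus $H_\Phi\subseteq\{[k]\}$ and $\nu(\mathbf t)=w\min_it_i$. ∎

### 5.2. Maximal Coupling on Several Subsets

By Lemma 1(b) with generator $t_1-\min_{i\in S}t_i$, every coupling satisfies
$$\Pr(X\text{ is constant on }S)\le\int\min_{i\in S}p_i\,d\mu.$$
Call $X$ *maximal on $S$* if equality holds.

**Theorem 9** *Let $\mathcal S$ be a hypergraph. Every experiment has a coupling that is maximal on all $S\in\mathcal S$ if and only if some tree with vertex set $[k]$ has every $S\in\mathcal S$ as the vertex set of a subtree.*

**Proof** We use two classical facts. A hypergraph consists of subtrees of one tree if and only if it has the Helly property and its intersection graph is chordal, that is, has no induced cycle of length at least four (Flament, 1978; Slater, 1978). Also, chordal graphs are perfect.

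Let $\Phi_{\mathcal S}(\mathbf t)=\sum_{S\in\mathcal S}(t_1-\min_{i\in S}t_i)$. Its exact 1-couplings are the couplings maximal on all $S\in\mathcal S$. Let $\mathcal U$ consist of the unions of those nonempty subfamilies of $\mathcal S$ whose intersection graph is connected. We claim that $\Phi_{\mathcal S}$ is a packing generator with corners $\mathcal U$.

By (6), $\Phi_{\mathcal S}$ is additive along the layer decomposition. It remains additive when each layer is split into its maximal subsets from $\mathcal U$, which are disjoint, and the remaining singletons. By Lemma 3 it is a packing generator, and all its corners lie in $\mathcal U$.

Conversely, let $B\in\mathcal U$ and write $\mathbf v_B=(\mathbf t,s)+(\tilde{\mathbf t},\tilde s)$ with both terms in the epigraph. Sublinearity forces both terms onto the graph, and forces each minimum to be additive. For $S\in\mathcal S$ with $S\subseteq B$ this gives
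$$\min_{j\in S}t_j+\min_{j\in S}\tilde t_j=1=t_i+\tilde t_i\qquad(i\in S).$$
So $\mathbf t$ is constant on each such $S$. By connectedness it is a multiple of $\mathbf 1_B$, which proves the claim.

If $\mathcal S$ consists of subtrees then so does $\mathcal U$. Hence $\mathcal U$ is normal, and Theorem 4 supplies the couplings.

If the couplings always exist, then $\mathcal U$ has the Helly property by Theorem 4. Suppose $B_1,\dots,B_n$, with $n\ge4$, were an induced cycle in its intersection graph. Then $B_1$, $B_2$ and $B_3\cup\dots\cup B_n$ would be pairwise intersecting members of $\mathcal U$. A common point would give a triangle in the cycle, which is impossible. So the intersection graph is chordal, and $\mathcal U\supseteq\mathcal S$ consists of subtrees. ∎

### 5.3. Size of the Sample Space

The number of points in (C1) cannot be reduced.

**Theorem 10** *For each $k\ge3$ there is a divergence that is a transport cost on $k-1$ points but not on $k$ points.*

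**Proof** Take $\Phi_{\mathcal S}$, where $\mathcal S$ consists of all sets of size $k-1$. This family lacks the Helly property, so (C1) fails by Theorems 4 and 9.

On $k-1$ points, consider the weights $\lambda_B^\circ(\mathbf p(\omega))$ with $|B|\ge k-1$. Each outcome gives positive weight to at most one set of size $k-1$. Some class $j$ therefore belongs to every set that receives positive weight, and the total weight is at most $\sum_\omega p_j(\omega)=1$. So Lemma 5 applies with $\rho=1$ and a matching that contains at most one set. By (6), the resulting coupling is maximal on every $S\in\mathcal S$. ∎

### 5.4. Change of Scale

Distances are often defined as powers or logarithms of divergences and transport costs. This freedom produces no further divergences.

**Theorem 11** *Let $u\colon[0,\infty]\to(-\infty,\infty]$ be strictly increasing. If on every finite space $u(\mathbb I_\Phi)=\mathbb T_c$ for some cost $c$, then $\Phi$ satisfies (C1)–(C3).*

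### 5.5. Padding

Dummy mass enlarges the class of transport costs to all packing generators, and no further. When $\rho>1$ the marginals are never point masses, so Lemma 1(a) no longer identifies the cost. We use disjoint copies of the sample space instead.

**Theorem 12** *Let $\Omega$ be infinite and $\rho\ge1$. Then $\mathbb I_\Phi$ is a $\rho$-padded transport cost on $\Omega$ if and only if $\Phi$ is a packing generator and $\rho\ge\rho(H_\Phi)$.*

**Proof** Sufficiency follows from Proposition 6(a) and Lemma 1(b), with $c=c_\Phi$.

For necessity, let $c$ be a cost that represents $\mathbb I_\Phi$. Let $\mathbf P$ have finite divergence on a $k$-point set $F$. By Proposition 6(b) it suffices to find an exact $\rho$-coupling of $\mathbf P$.

Choose disjoint copies $F_1,F_2,\dots$ of $F$ in $\Omega$. For $x\in(F\cup\{*\})^k$, let $c_j(x)$ be the cost of the copy of $x$ in $F_j\cup\{*\}$. There are coupling laws $\gamma_j$ for $\mathbf P^\rho$ with $\rho\,\mathbb E_{\gamma_j}c_j=\mathbb I_\Phi(\mathbf P)$. Pass to a subsequence on which $\gamma_j\to\gamma$ and $c_j\to c_\infty$ pointwise in $[\inf c,\infty]$. Then
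$$\rho\,\mathbb E_\gamma c_\infty\le\mathbb I_\Phi(\mathbf P).$$

Let $x^1,\dots,x^m$ be the support of $\gamma$. Fix $j$ and give mass $\gamma(x^r)$ to the copy of $x^r$ in $F_{j+r}\cup\{*\}$. Each coordinate still equals $*$ with probability $1-\rho^{-1}$, so this law couples $\tilde{\mathbf P}^\rho$ for an experiment $\tilde{\mathbf P}$ on $\Omega$. At the copy of $\omega$ in $F_{j+r}$, the density vector of $\tilde{\mathbf P}$ is $\rho\gamma(x^r)\mathbf 1_{B_\omega(x^r)}$. Consequently
$$\rho\,\mathbb E_\gamma c_\Phi=\mathbb I_\Phi(\tilde{\mathbf P})=\rho\,\mathbb T_c(\tilde{\mathbf P}^\rho)\le\rho\sum_{r=1}^m\gamma(x^r)\,c_{j+r}(x^r).$$
Letting $j\to\infty$ gives $\rho\,\mathbb E_\gamma c_\Phi\le\mathbb I_\Phi(\mathbf P)$. By Lemma 1(b), $\gamma$ is exact. ∎

### 5.6. Range of the Gap

It remains to see how large $\rho(H)$ can be. Square-root bounds for fractional matchings, and projective planes as extremal examples, are classical (Füredi, 1981; Aharoni et al., 1988). We prove the version we need.

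**Lemma 13** *Every hypergraph has $\rho(H)\le\sqrt k$. If $H$ contains the lines of a projective plane of order $q$, then $\rho(H)>q$.*

**Proof** Let $\boldsymbol\lambda\in Q(H)$ and list the sets in order of nonincreasing size. Consider a set $B$ of size $s$, together with the earlier sets that meet it. Their total weight is at most $s$, because each contains a point of $B$. It is also at most $k/s$, because each has at least $s$ points. So it is at most $\sqrt k$.

We can therefore choose, in order, measurable sets $E_B\subseteq[0,\sqrt k]$ of length $\lambda_B$, with $E_A\cap E_B=\emptyset$ whenever distinct sets $A$ and $B$ meet. For $U$ uniform on $[0,\sqrt k]$, the family $\{B:U\in E_B\}$ is the required random matching.

A plane of order $q$ has $q^2+q+1$ lines, with $q+1$ through each point. Weight $1/(q+1)$ on each line is thus a fractional matching of total weight greater than $q$. A matching contains at most one line. ∎

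Planes exist for all prime orders. By the prime number theorem, there is one on at most $k$ points with $q=(1-o(1))\sqrt k$.

**Corollary 14** *Let $\mathbf P$ be any experiment.*

*(a) Some coupling satisfies $\Pr(X\text{ is constant on }S)\ge k^{-1/2}\int\min_{i\in S}p_i\,d\mu$ for all nonempty $S\subseteq[k]$ at once.*

*(b) For each packing generator, some coupling satisfies $\mathbb E\sum_\omega\nu(\mathbf 1_{B_\omega(X)})\ge k^{-1/2}\int\nu(\mathbf p)\,d\mu$.*

*In both statements $k^{-1/2}$ is best possible up to a factor $1+o(1)$.*

When $\Phi$ comes from (1) and $\underline L(\mathbf e_i)=0$ for all $i$, the expectation in (b) is the coupling bound and the integral is the Bayes risk.

**Proof** Apply Lemma 5 with $\rho=\sqrt k$ to obtain a coupling of $\mathbf P$. For (a), use the layer weights of the sets with at least two elements. For $|S|\ge2$ the events $\{B\in M\}$ with $B\supseteq S$ are disjoint, so (6) gives the bound. Singletons are trivial. For (b), use an optimal solution of (4), and then (7).

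For sharpness, let $\mathcal S$ be the lines of a plane of order $q$ and use $\Phi_{\mathcal S}$. Take the lines as outcomes, and for each point $i$ let $P_i$ be uniform on the lines through $i$. Any remaining classes are arbitrary. Then $\sum_{S\in\mathcal S}\int\min_{i\in S}p_i\,d\mu>q$. If $X$ is constant on a line, its value there is that line. Any two lines meet, so $X$ is constant on at most one of them. Neither statement can therefore hold with $1/q$ in place of $k^{-1/2}$. ∎

## 6. Examples

Table 1 lists several problems with a uniform prior, beginning with the four divergences treated by García-García and Williamson (2012). The last column is the least $\rho$ allowed by Theorem 12. The value 1 means that the divergence is a transport cost.

| Divergence or problem | $\underline L(\boldsymbol\eta)$ | Corners | Least $\rho$ |
|---|---|---|---|
| Variational | $1-\max_i\eta_i$ | all sets of size $\ge2$ | $1$ for $k=2$; $\frac32$ for $k=3$; $(1-o(1))\sqrt k$ |
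| Triangular | $\frac12(1-\sum_i\eta_i^2)$ | not a packing generator | none |
| Jensen–Shannon | $-\sum_i\eta_i\ln\eta_i$ | not a packing generator | none |
| Matusita | $k(\prod_i\eta_i)^{1/k}$ | not a packing generator | none |
| Excluding one class | $\min_i\eta_i$ | $[k]$ | $1$ |
| Two groups $A$, $A^c$ | $\min(\boldsymbol\eta(A),\boldsymbol\eta(A^c))$ | pairs meeting both groups | $1$ |
| Absolute error, $k=3$ | $\min_j\sum_i\lvert i-j\rvert\eta_i$ | the three pairs | $\frac32$ |

Table 1: Bayes risks and the padding needed to express them by transport. The second to fourth risks are not piecewise linear.

**Variational divergence** Here $\Phi(\mathbf t)=(\max_it_i-t_1)/k$, and $k\,c_\Phi(x)+1$ is the number of distinct values in $x\in\Omega^k$. By (6) and Lemma 3 this is a packing generator. Every set $B$ with $|B|\ge2$ is a corner: if $\mathbf t+\tilde{\mathbf t}=\mathbf 1_B$ and $\max_it_i+\max_i\tilde t_i=1$, then $\mathbf t$ is constant on $B$. So the Helly property fails for $k\ge3$, and Lemma 13 gives the asymptotic entry in the table.

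For $k=3$ all corners meet pairwise, so $\rho(H_\Phi)$ is the largest total weight of a fractional matching, namely $3/2$. In the corresponding experiment the outcomes are the three pairs, and $P_i$ is uniform on the two pairs containing $i$. Its Bayes error is $1/2$, while no coupling bound exceeds $1/3$.

**Two groups** Unit weights on the complete bipartite graph between $A$ and $A^c$ give $\nu(\mathbf t)=\min(\sum_{i\in A}t_i,\sum_{i\notin A}t_i)$. This hypergraph is normal, since pairwise intersecting edges form a star and line graphs of bipartite graphs are perfect. For $A=\{1\}$ the resulting identity is
$$\int(p_1-p_2-\dots-p_k)_+\,d\mu=\min_X\Pr\big(X_1\notin\{X_2,\dots,X_k\}\big).$$

**Absolute error** For three ordered classes the risk is $\min(\eta_1,\eta_2+\eta_3)+\min(\eta_1+\eta_2,\eta_3)$. Each term is a two-group risk. The vertices of the sum lie over the vertices and the three edge midpoints of $\Delta^3$, so its corners lack the Helly property. The divergences of Theorem 4 are therefore not closed under addition.

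**Arbitrary graphs** Given a graph $G$, take one class for each vertex and one for each maximal clique. Let $B_v$ consist of $v$ and the maximal cliques containing $v$, and give these sets unit weights. They have the Helly property, and their intersection graph is $G$. No $B_v$ contains another and $\nu(\mathbf 1_{B_v})=1$, so by Lemma 3 they are exactly the corners. The resulting divergence is a transport cost if and only if $G$ is perfect.

## 7. Conclusions

For two distributions, the multiples of the variational divergence are the only $f$-divergences that are transport costs. For $k$ distributions, every normal hypergraph on the classes contributes a family, and there are no others. By the strong perfect graph theorem (Chudnovsky et al., 2006), a packing generator can fail in only three ways. Its corners include a pairwise intersecting family with no common point, or their intersection graph has an induced odd cycle of length at least five, or it has the induced complement of such a cycle.

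The classification also shows that two roles of the binary variational divergence separate when $k\ge3$. Its decision-theoretic extension comes from naming the correct class. Its only symmetric extension as a transport cost comes from naming an incorrect one.

We have not classified the transport costs on a fixed space of fewer than $k$ points, where Theorem 10 shows that there are more of them. Nor have we determined the best constant in Corollary 14(b) for individual losses such as the 0-1 loss.

## References

Ron Aharoni, Paul Erdős, and Nathan Linial. Optima of dual integer linear programs. *Combinatorica*, 8:13–20, 1988.

Omer Angel and Yinon Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

Maria Chudnovsky, Neil Robertson, Paul Seymour, and Robin Thomas. The strong perfect graph theorem. *Annals of Mathematics*, 164:51–229, 2006.

Václav Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.

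John Duchi, Khashayar Khosravi, and Feng Ruan. Multiclass classification, information, divergence and surrogate risk. *The Annals of Statistics*, 46:3246–3275, 2018.

Claude Flament. Hypergraphes arborés. *Discrete Mathematics*, 21:223–227, 1978.

D. Ray Fulkerson. Anti-blocking polyhedra. *Journal of Combinatorial Theory, Series B*, 12:50–71, 1972.

Zoltán Füredi. Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, 1:155–162, 1981.

Darío García-García and Robert C. Williamson. Divergences and risks for multiclass experiments. In *Conference on Learning Theory*, JMLR W&CP 23, pages 28.1–28.20, 2012.

Nicolás García Trillos, Matt Jacobs, and Jakwang Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *Journal of Machine Learning Research*, 24, 2023.

László Györfi and Tibor Nemetz. f-dissimilarity: A generalization of the affinity of several distributions. *Annals of the Institute of Statistical Mathematics*, 30:105–113, 1978.

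Tony Jebara. MAP estimation, message passing, and perfect graphs. In *Uncertainty in Artificial Intelligence*, 2009.

Mamoru Kaneko and Myrna H. Wooders. Cores of partitioning games. *Mathematical Social Sciences*, 3:313–327, 1982.

Mohammadali Khosravifard, Dariush Fooladivanda, and T. Aaron Gulliver. Confliction of the convexity and metric properties in f-divergences. *IEICE Transactions on Fundamentals*, E90-A:1848–1853, 2007.

Jon Kleinberg and Éva Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49:616–639, 2002.

Michel Le Breton, Guillermo Owen, and Shlomo Weber. Strongly balanced cooperative games. *International Journal of Game Theory*, 20:419–427, 1992.

Cheuk Ting Li and Abbas El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64:6967–6978, 2018.

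László Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 2:253–267, 1972.

Anuran Makur and Japneet Singh. Doeblin coefficients and related measures. *IEEE Transactions on Information Theory*, 70, 2024.

Brendan Pass. Multi-marginal optimal transport: Theory and applications. *ESAIM: Mathematical Modelling and Numerical Analysis*, 49:1771–1790, 2015.

Peter J. Slater. A characterization of SOFT hypergraphs. *Canadian Mathematical Bulletin*, 21:335–337, 1978.

Bharath K. Sriperumbudur, Kenji Fukumizu, Arthur Gretton, Bernhard Schölkopf, and Gert R. G. Lanckriet. On integral probability metrics, φ-divergences and binary classification. arXiv:0901.2698, 2009.

Hermann Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

## Appendix A. Proofs

**Proof of Lemma 1** (a) The point masses $\delta_{x_1},\dots,\delta_{x_k}$ have only one coupling, and their divergence is $c_\Phi(x)$.

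(b) A closed proper sublinear function is a supremum of countably many linear functions, say $\Phi(\mathbf t)=\sup_n\mathbf g_n'\mathbf t$. Fix $N$. Let $\mathbf h(\omega)$ be the first of $\mathbf g_1,\dots,\mathbf g_N$ that maximises the product with $\mathbf p(\omega)$, and let $\mathbf h(*)=\mathbf 0$. Then
$$\int\max_{n\le N}\mathbf g_n'\mathbf p\,d\mu=\rho\,\mathbb E\sum_ih_i(X_i)=\rho\,\mathbb E\sum_{\omega\in\Omega}\mathbf h(\omega)'\mathbf 1_{B_\omega(X)}\le\rho\,\mathbb E\,c_\Phi(X).$$
Let $N\to\infty$ and use monotone convergence.

(c) The marginal constraints give $\mathbf p(\omega)=\rho\,\mathbb E\,\mathbf 1_{B_\omega(X)}$. Sublinearity gives $\Phi(\mathbf p(\omega))\le\rho\,\mathbb E\,\Phi(\mathbf 1_{B_\omega(X)})$. Summed over $\omega$, the two sides are equal and finite, so they are equal for each $\omega$. ∎

**Proof of Lemma 3** Suppose that $K_\Phi$ is generated by $(\mathbf 0,1)$ and the $\mathbf v_B$. Put $a_i=\Phi(\mathbf e_i)$ and $w_B=\mathbf a'\mathbf 1_B-\Phi(\mathbf 1_B)$, which is nonnegative by sublinearity. If $\boldsymbol\lambda$ is feasible in (4) for $H=H_\Phi$, with slack $\mathbf s=\mathbf t-\sum_B\lambda_B\mathbf 1_B$, then
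$$\Phi(\mathbf t)\le\mathbf a'\mathbf s+\sum_B\lambda_B\Phi(\mathbf 1_B)=\mathbf a'\mathbf t-\sum_Bw_B\lambda_B.\tag{8}$$
A pointed, finitely generated cone is generated by its extreme rays, and these occur in every generating set. Thus $(\mathbf t,\Phi(\mathbf t))$ is a nonnegative combination of $(\mathbf 0,1)$, the $\mathbf v_{\{i\}}$, and the $\mathbf v_B$ with $B\in H_\Phi$. By (8) the coefficient of $(\mathbf 0,1)$ is zero. So some feasible $\boldsymbol\lambda$ gives equality in (8), which proves (5).

Conversely, suppose (5) holds for some $H$ and some weights. Let $\boldsymbol\lambda$ be optimal at $\mathbf t$, with slack $\mathbf s$. Since $\nu(\mathbf 1_B)\ge w_B$,
$$\Phi(\mathbf t)=\mathbf a'\mathbf s+\sum_B\lambda_B(\mathbf a'\mathbf 1_B-w_B)\ge\sum_is_i\Phi(\mathbf e_i)+\sum_B\lambda_B\Phi(\mathbf 1_B)\ge\Phi(\mathbf t).$$
Hence $K_\Phi$ is generated by $(\mathbf 0,1)$, the $\mathbf v_{\{i\}}$, and the $\mathbf v_B$ with $B\in H$. In particular $H_\Phi\subseteq H$. ∎

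**Proof of Theorem 11** Let $J$ be the set of finite values that $\mathbb I_\Phi$ takes on finite spaces. Given $\mathbf P$ with finite divergence, adjoin a new outcome $\omega_0$ and replace each $P_i$ by $\varepsilon P_i+(1-\varepsilon)\delta_{\omega_0}$. The divergence becomes $\varepsilon\,\mathbb I_\Phi(\mathbf P)$, so $J$ is an interval containing $0$. Since $\mathbb T_c$ is convex in the marginals, $u$ is convex on $J$. Point masses show that $c=u(c_\Phi)$.

If $J$ is bounded, then $c_\Phi$ is finite, because $\Phi$ is lower semicontinuous and point masses are limits of distributions with full support. If $J$ is unbounded, then $u(\infty)=\infty$, because $u$ is convex and strictly increasing on $J$. In either case, when $\mathbb I_\Phi(\mathbf P)<\infty$, an optimal coupling has $c_\Phi(X)\in J$ almost surely. Jensen's inequality gives
$$u(\mathbb I_\Phi(\mathbf P))=\mathbb E\,u(c_\Phi(X))\ge u(\mathbb E\,c_\Phi(X)).$$
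Thus $\mathbb E\,c_\Phi(X)\le\mathbb I_\Phi(\mathbf P)$, and $X$ is exact by Lemma 1(b). Proposition 6(b) with $\rho=1$ and Theorem 2 give (C3). ∎
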